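# On Uniform Consistency of Principal Component Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Shah, Shen and Song bounded the mean-squared error of principal component regression (PCR), used as a synthetic control method, when outcomes are $\zeta$-Hölder functions of a $K$-dimensional latent time factor. We ask whether PCR is accurate in *every* post-intervention period. With the usual singular value threshold, the answer is yes exactly when $\zeta>K/2$. More precisely, with $n$ pre-intervention periods and $p$ donors, its worst-case $\ell_q$ error has order
$$(n\wedge p)^{-(\zeta-K/2+K/q)/(2\zeta+K)},\qquad 2\le q\le\infty .$$
There are no logarithmic factors, and no assumption is made on the singular values or singular vectors.

We then show that for $p\asymp n$ no rotation-equivariant estimator converges faster, and that none is uniformly consistent if $\zeta<K/2$. This covers ridge regression, interactive fixed effects and nuclear norm completion. In contrast, a convex synthetic control with a norm constraint is uniformly consistent for every $\zeta>0$.

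## 1 Introduction

A synthetic control study usually ends with a plot of two curves, the observed outcome of a treated unit and an estimate of its untreated outcome. A gap between the curves in some period is read as an effect in that period. This reading requires the estimate to be accurate period by period.

Agarwal, Shah, Shen and Song [4] identified the robust synthetic control method of [5] with PCR and analyzed it under a nonlinear latent variable model. They argue that a linear combination of donors approximates the treated unit in every period. Their guarantee for the fitted combination, however, is an average over periods, as is the later guarantee of [3]. An average bound allows large errors in a few periods, and such errors would look like treatment effects. We determine when they occur, how large they are, and what causes them.

### 1.1 Problem Statement

**Latent variable model.** There are $N$ periods, a target unit $0$, and donors $1,\dots,p$. The target is treated after period $n$. Period $i$ has a latent factor $\theta_i\in[0,1)^K$, and unit $j$ has a latent function $f_j$, written $g(\cdot,\rho_j)$ in [4]. The untreated mean outcomes are
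$$\mu_i=f_0(\theta_i),\qquad A_{ij}=f_j(\theta_i)\quad(j\ge1).$$

**Observations.** We see $Y_i=\mu_i+\epsilon_i$ for $i\le n$. For all $i\le N$ we see $Z_{ij}=\pi_{ij}(A_{ij}+H_{ij})$. Here $H$ is noise and the $\pi_{ij}$ are independent Bernoulli$(\rho)$ variables, so missing entries are recorded as zero.

**Goal.** For $2\le q<\infty$, let
$$\mathrm{Err}_q(\widehat Y)=\Big(\frac1{N-n}\sum_{i>n}|\widehat Y_i-\mu_i|^q\Big)^{1/q},\qquad \mathrm{Err}_\infty(\widehat Y)=\max_{i>n}|\widehat Y_i-\mu_i| .$$
An estimator is *uniformly consistent* if $\mathrm{Err}_\infty\to0$ in probability, uniformly over the models of Section 3.1. Our results involve the exponent
$$\alpha_q=\frac{\zeta-K/2+K/q}{2\zeta+K}.$$

### 1.2 Contributions

**The exact rate of PCR.** The worst-case $\ell_q$ error of PCR has order $(n\wedge p)^{-\alpha_q}$, even when $\alpha_q\le0$ (Theorems 3.1 and 3.2). For example, take Lipschitz functions of three latent factors and $p\asymp n$. The root-mean-squared error is $O(n^{-1/5})$. The largest error can *grow* like $n^{1/10}$, although all mean outcomes lie in $[-1,1]$.

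**The cause is rotational symmetry.** PCR commutes with rotations of the donors and with rotations of the periods. We construct one panel on which every estimator with both symmetries has error at least of order $\min(1,n^{-\alpha_q})$, for $\alpha_q\neq0$ (Theorem 3.3). Tuning by cross-validation, or even by an oracle, gains at most a factor $\sqrt{\log n}$.

**Either symmetry alone is harmless.** Convex synthetic control keeps only the symmetry in periods, and matching periods on their principal components keeps only the symmetry in donors. Both are uniformly consistent for all $\zeta>0$ (Proposition 4.1).

### 1.3 Organization of Paper

Section 2 defines the estimators and explains the mechanism. Section 3 states the main results, and Section 4 draws consequences for synthetic controls. Appendix A discusses earlier work, and the other appendices contain the proofs.

## 2 Principal Component Regression

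**Algorithm.** Let $V$ hold the right singular vectors of the $N\times p$ matrix $Z$ whose singular values are at least $C_\star(\sqrt N+\sqrt p)$. Regress $Y$ on the first $n$ rows of $ZV$, and apply the fitted coefficients to all rows to obtain $\widehat Y^{\rm PCR}$.

This is the estimator of [4], with the number of components set by a universal threshold as in [10]. Rescaling $Z$ by the observed fraction of entries, as [4] does, would not change the predictions. Throughout, $C_\star$ is any fixed constant that is large enough in terms of the model constants.

**Intuition.** A flat vector can be the sum of two orthogonal pieces whose peaks cancel. The following matrix places the two pieces at different singular values.

**Lemma 2.1.** *For every $d\in\{1,2,4,\dots\}$ there is an orthogonal projection $P$ of rank $d$ on $\mathbb R^{3d}$, with all $P_{xx}=1/3$, such that*
$$M=3P-I=2P-(I-P)$$
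*has zero diagonal and entries at most $\sqrt{2/d}$ in absolute value.*

*Proof.* In $\mathbb R^4$ take the standard basis. Take also the vectors $\frac12(\pm1,\pm1,\pm1,\pm1)$ up to overall sign, split by the parity of the number of minus signs. These are three orthonormal bases, and inner products between different bases are $\pm\frac12$. Their tensor powers, with an extra factor $I_2$ if needed, give three orthonormal bases of $\mathbb R^d$ with cross inner products at most $\sqrt{2/d}$ in absolute value. Let $3P$ be the Gram matrix of these $3d$ vectors. ∎

Truncating $M$ to its top $d$ singular values gives $2P$, whose diagonal entries are $2/3$. The truncation thus creates a peak about $\sqrt d$ times higher than any entry of $M$, at a place where $M$ is zero.

### 2.1 Connecting PCR to Other Spectral Methods

Subscripts "pre" and "post" denote the first $n$ and the last $N-n$ rows.

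**Definition 2.1.** Let $\rho=1$. An estimator $\widehat Y(Z_{\rm pre},Z_{\rm post},Y)\in\mathbb R^{N-n}$ is *spectral* if, for all orthogonal matrices $R_1,R_2,O$ that fix the all-ones vectors,
$$\widehat Y(R_1Z_{\rm pre}O^T,\;R_2Z_{\rm post}O^T,\;R_1Y)=R_2\,\widehat Y(Z_{\rm pre},Z_{\rm post},Y)\tag{1}$$
for almost every input.

A spectral estimator need not be linear or efficiently computable. The class contains PCR with any rank chosen from singular values and residual sums of squares. For fixed tuning parameters, it also contains least squares, ridge regression, partial least squares, interactive fixed effects [26] and nuclear norm completion [7], with ties broken by minimum norm. Because the rotations fix the all-ones vectors, intercepts, two-way fixed effects and weights that sum to one are allowed.

## 3 Main Results

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $B_i$ for row $i$ of a matrix $B$. We let $n\to\infty$ with $N-n\asymp n$ and $\log p\asymp\log n$. The parameters $\zeta,K,\rho$ and the constants below are fixed, and $c,C$ may depend on them and on $C_\star$. "With high probability" (w.h.p.) means with probability tending to one, uniformly over the models.

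### 3.1 Key Modeling Assumptions

We use the Hölder class $\mathcal H(\zeta,\mathcal L)$ of [4]. If $r$ is the largest integer below $\zeta$, it consists of the functions with
$$\sum_{|\iota|=r}\frac{|\partial^\iota f(x)-\partial^\iota f(x')|}{\iota!}\le\mathcal L\|x-x'\|_\infty^{\zeta-r}.$$

**Property 3.1 (Units).** The functions $f_0,\dots,f_p$ are exchangeable, belong to $\mathcal H(\zeta,\mathcal L)$, and are bounded by one.

**Property 3.2 (Periods).** The $\theta_i$ are independent of each other and of the $f_j$. Let $\Theta_i$ be their laws and $\Theta=\frac1n\sum_{i\le n}\Theta_i$. Then $\frac1n\sum_{i\le N}\Theta_i\le C_0\Theta$. Moreover, $\Theta(Q)\ge c_0\,\mathrm{vol}(Q)$ for every cube $Q\subset[0,1)^K$ of volume at least $C_0/n$.

**Property 3.3 (Noise).** Given the latent variables, the rows $H_i$, the $\epsilon_i$ and the $\pi_{ij}$ are independent. Each $H_i$ and each $\epsilon_i$ has mean zero and sub-Gaussian norm at most $C_0$.

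*Interpretation.* Property 3.1 holds for i.i.d. units, and for any fixed collection of such functions listed in random order. Property 3.2 holds for i.i.d. factors with a density bounded below, and for a regular grid visited once before and once after the intervention. It excludes post-intervention conditions that were never seen earlier. Noise may be correlated across donors.

### 3.2 Post-intervention Error of PCR

**Theorem 3.1 (Upper bound).** *Let Properties 3.1–3.3 hold. For every $\delta>0$ there is $C_\delta$ such that, for large $n$, with probability at least $1-\delta$,*
$$\mathrm{Err}_q(\widehat Y^{\rm PCR})\le C_\delta\,(n\wedge p)^{-\alpha_q}\qquad\text{for all }q\in[2,\infty].$$

The proof is in Appendix C.

*Interpretation.* For $q=2$ and $p\gtrsim n$, this is the optimal rate $n^{-\zeta/(2\zeta+K)}$ for regression on *observed* factors [19]. With observed factors, that rate holds for all $q$, up to a logarithm at $q=\infty$. The bound for PCR deteriorates polynomially as $q$ grows. The next theorem shows that the deterioration is real.

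**Theorem 3.2 (Matching lower bound).** *Let the $\theta_i$ be i.i.d. uniform. For each large $n$ there is a distribution of i.i.d. units satisfying Property 3.1 such that, under any noise satisfying Property 3.3, w.h.p.*
$$\mathrm{Err}_q(\widehat Y^{\rm PCR})\ge c\,(n\wedge p)^{-\alpha_q}\qquad\text{for all }q\in[2,\infty].$$

The proof is in Appendix D.

**Corollary 3.1.** *$\widehat Y^{\rm PCR}$ is uniformly consistent if and only if $\zeta>K/2$.*

*Interpretation.* The large errors in Theorem 3.2 are biases, and they occur even without noise. They fall on periods where $\mu_i=0$, so clipping the predictions to $[-1,1]$ does not restore consistency.

### 3.3 Post-intervention Error of Spectral Estimators

One might hope to avoid the peaks by moving the threshold, or by shrinking singular values gradually. Neither works.

**Theorem 3.3 (All spectral estimators).** *Fix $q\in[2,\infty]$, and let $N=2n$ and $p\asymp n$. For each large $n$ there is a model satisfying Properties 3.1–3.3, with $\rho=1$, standard Gaussian noise, and $c_0,C_0$ depending only on $K$, for which the following holds. For any $J\ge1$ spectral estimators with $\log J=O(\log n)$, with probability at least $0.9$,*
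$$\min_{j\le J}\mathrm{Err}_q(\widehat Y^{(j)})\ \ge\ \frac{c}{\sqrt{\log(2J)}}\times\begin{cases}n^{-\alpha_q},&\alpha_q>0,\\ (\log n)^{-2},&\alpha_q=0,\\ 1,&\alpha_q<0.\end{cases}$$
*The estimators may be designed with knowledge of the model.*

The proof is in Appendix E.

*Interpretation.* Take $J=1$. Whenever $\alpha_q>0$, PCR is minimax optimal among spectral estimators, up to a constant. If $\zeta<K/2$, no spectral estimator is uniformly consistent. Larger $J$ covers any way of tuning over a grid of polynomial size.

The hard panel is a ladder of blocks built from Lemma 2.1, in which the smaller singular value of each block equals the larger singular value of the next. Symmetry forces a spectral estimator to shrink equal singular values equally. Avoiding a peak forces it to shrink the two singular values within a block almost equally. But it must keep the top of the ladder, which carries a signal of constant size, and it cannot keep the bottom, which is lost in the noise.

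The proof remains valid if the estimator also sees the target's noisy untreated outcomes after period $n$. It therefore applies to singular value thresholding of the whole panel. Appendix B of [4] asks whether thresholding admits an entrywise error bound. In this model with $\zeta<K/2$, no such bound can tend to zero.

### 3.4 Discussion

Both lower bounds are worst-case statements, and the hard model depends on $n$. Theorem 3.2 uses i.i.d. periods and units, and allows unequal $n$ and $p$. Theorem 3.3 covers many more estimators, but it uses $p\asymp n$ and a grid design. At the boundary $\alpha_q=0$, it excludes polynomial rates but leaves logarithmic ones open. We do not track the dependence on $\rho$.

## 4 PCR and Synthetic Controls

### 4.1 Uniformly Consistent Estimators Exist

The task itself is feasible for every $\zeta>0$, as two familiar estimators show.

**Convex weights.** Minimize $\|Y-Z_{\rm pre}\beta\|$ over probability vectors $\beta$ with $\|\beta\|\le p^{-1/4}$, and output $Z_{\rm post}\beta$. This is the outcome-only version of [1], with the weights spread out as in [6]. It satisfies (1) when $O=I$.

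**Matched periods.** For $i>n$, average $Y_{i'}$ over the $i'\le n$ with $\|(Z_i-Z_{i'})V\|\le r_n\sqrt p$. This is neighborhood smoothing [27] on the principal components. It satisfies (1) when $R_1=R_2=I$.

**Proposition 4.1.** *Let Properties 3.1–3.3 hold, with $\rho=1$ and $p\asymp n$. For every $\zeta>0$, the convex estimator is uniformly consistent. For a suitable $r_n$, the matching estimator has $\mathrm{Err}_\infty=O_P(n^{-c})$, where $c=c(\zeta,K)>0$.*

The proof is in Appendix F. We have not optimized these rates.

*Interpretation.* A convex combination of donors is as smooth as the donors, so it cannot form a narrow peak. A linear combination can. In the model of Theorem 3.3, the target w.h.p. has polynomially many exact twins among the donors, and spectral estimators still fail.

### 4.2 Comparison with Related Works in Synthetic Controls

Theorem 4.1 of [4] assumes $\zeta>K$, a balanced spectrum and a span condition. Its mean-squared error bound has terms of order $(n\wedge p)^{-1+K/(2\zeta)}$ and $k^{5/2}/\sqrt n$, where $k$ is the number of components. These are multiplied by logarithms and by norms of the weights. The case $q=2$ of Theorem 3.1 gives the faster rate $(n\wedge p)^{-1+K/(2\zeta+K)}$ for every $\zeta>0$, without those conditions. In exchange, we assume exchangeable units, well-spread factors and sub-Gaussian noise, and our bound holds in probability rather than in expectation.

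The fast rates of [3] require exactly low rank, a lower bound on the smallest nonzero singular value, and a subspace inclusion condition. Neither paper gives a rate for the largest post-intervention error.

## 5 Conclusion

**Summary of contributions.** PCR attains the classical nonparametric rate on average over periods. In the worst period it can lose a factor equal to the square root of the number of retained components. This loss destroys uniform consistency exactly when $\zeta\le K/2$.

**What a remedy requires.** When $\zeta<K/2$, no treatment of the singular values restores uniform consistency. An estimator must use the identity of individual donors or of individual periods.

## Appendix A: Related Works

**Thresholded expansions.** The closest precedent for the mechanism is in approximation theory. Temlyakov [20] showed that keeping the $m$ largest Fourier coefficients can lose a factor $m^{|1/2-1/q|}$ in $L_q$; see also [16]. For a convolution kernel, this operation is a truncated singular value expansion. The loss factor, and the idea of separating two cancelling peaks by a threshold, come from that work. Jeong and Townsend [14] give continuous kernels whose singular value expansions fail to converge pointwise. These results concern one noiseless procedure. Our uniform exponent also appears for kernel regression over Sobolev classes [13], where the regression function itself may have narrow peaks.

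**Matrix estimation.** Xu [25] bounds the Frobenius error of singular value thresholding for Hölder graphons. The case $q=2$ of Theorem 3.1 is an out-of-sample counterpart of that bound. The entrywise and row-wise bounds in [2, 21] assume a spectral gap. Our Lemma C.3 uses their leave-one-out idea, in a form close to [21], but needs no gap. Modell [17] gives entrywise bounds for noiseless positive definite kernel matrices under conditions on the eigenfunctions, and raises the question of lower bounds. The local methods of [11, 12] attain good uniform rates under conditions that tie observable distances to latent ones.

**Lower bounds for classes of algorithms.** Kim et al. [15] show that PCR dominates monotone spectral filters in squared error. Ng [18] shows that rotation-invariant learners cannot exploit sparsity. Theorem 3.3 is in the spirit of [18], but here one rotational symmetry is not enough to cause failure. Lemma E.2 adapts the second moment method for spiked matrices [9]. We know of no earlier determination of the $\ell_q$ rates of PCR, or of equivariant estimators, in this model.

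## Appendix B: Useful Theorems Known from Literature

**(B1) Sub-Gaussian rows** (the net argument of [23, Ch. 4]). Let $W\in\mathbb R^{N\times p}$ have independent mean-zero rows of sub-Gaussian norm at most $\nu$. Then $\|W\|\le C\nu(\sqrt N+\sqrt p)$ with probability at least $1-2e^{-N}$. For a fixed orthogonal projection $Q$, we have $\|W_iQ\|\le C\nu(\sqrt{\operatorname{rank}Q}+\sqrt{\log N})$ with probability at least $1-N^{-2}$.

**(B2) Matrix Bernstein** [22]. Let $\xi_i\in\mathbb R^d$ be independent, with $\|\xi_i\|^2\le R$ and $\sum\mathbb E\xi_i\xi_i^T\preceq C_0I$. Then $\|\sum(\xi_i\xi_i^T-\mathbb E\xi_i\xi_i^T)\|\le\frac12$ with probability at least $1-2de^{-c/R}$, where $c=c(C_0)$.

**(B3) Wedin's theorem** [24]. Suppose singular values $d$ and $d+1$ of $X^*$ differ by $g$, and $\|X-X^*\|\le g/4$. Then the top $d$ left singular spaces have orthonormal bases $U,U^*$ with $\|U-U^*\|\le C\|X-X^*\|/g$.

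**(B4) Spheres.** Let $\xi$ be uniform on the unit sphere of $\mathbb R^d$. Its even moments are at most those of $\mathcal N(0,I/d)$. Hence $\mathbb Ee^{y\xi_1}\le e^{y^2/(2d)}$ for all $y$, and $\mathbb Ee^{y\xi_1^2}\le(1-2y/d)^{-1/2}$ for $0\le y<d/2$.

## Appendix C: Proof of Theorem 3.1

Write $X=Z/\rho=A+W$ and $A'=[\mu,A]$. Given the latent variables, the rows of $W$ are independent, mean zero, and have bounded sub-Gaussian norm. PCR keeps the singular values of $X$ that are at least $\lambda=C_\star(\sqrt N+\sqrt p)/\rho$. Define $s,b,m,\Delta$ by
$$s=\frac\zeta K,\qquad b=s-\frac12+\frac1q,\qquad \lambda^2=np\,m^{-2s-1},\qquad \Delta=\sqrt n\,m^{-s}=\lambda\sqrt{m/p}.$$
Then $m\asymp(n\wedge p)^{1/(2s+1)}$ and $m^{-b}\asymp(n\wedge p)^{-\alpha_q}$.

By (B1), w.h.p. $\|W\|\le\kappa\lambda$, where $\kappa\to0$ as $C_\star\to\infty$. Put $C_1=2C_0+1$. Take $C_\star$ so large that $\kappa(1+\sqrt{C_1})\le\frac14$ and $\lambda\ge4(\sqrt N+\sqrt p)$. Then $m\le\Delta^2$, and w.h.p. every row of $X$ and of $W$ has norm at most $\lambda/2$.

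### C.1 Helper Lemmas

For $w=(w_0,\dots,w_p)$, let $|w|_*^2=w^TDw$, where $D=\operatorname{diag}(1/p,1,\dots,1)$.

**Lemma C.1.** *W.h.p., for all $w\in\mathbb R^{p+1}$,*
$$\|A'w\|_\infty\le C\sqrt{m/n}\,\big(\|A'_{\rm pre}w\|+\lambda|w|_*\big),\tag{2}$$
$$\|A'w\|^2\le C_1\|A'_{\rm pre}w\|^2+\tfrac14\lambda^2|w|_*^2.\tag{3}$$

*Proof.* Condition on $\mathbf f=(f_0,\dots,f_p)^T$. Let $\Gamma=n\int\mathbf f\mathbf f^Td\Theta$ and $h=w^T\mathbf f$. Fix $\theta$ and a cube $Q\ni\theta$ of volume $1/m$. Since $\|w\|_1\le\sqrt{2p}\,|w|_*$, a Taylor polynomial $T$ satisfies $|h-T|\le Cm^{-s}\sqrt p\,|w|_*$ on $Q$.

Polynomials of bounded degree form a finite-dimensional space. Hence $|T|\ge\frac12\sup_Q|T|$ on some subcube of volume $c/m$. This subcube has $\Theta$-measure at least $c_0c/m$. Averaging over it gives
$$h(\theta)^2\le Cm\int h^2d\Theta+Cm^{-2s}p\,|w|_*^2=\frac{Cm}n\big(w^T\Gamma w+\lambda^2|w|_*^2\big).$$

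Let $G=\Gamma+\lambda^2D/(4C_1)$. The last display says that $\|G^{-1/2}\mathbf f(\theta)\|^2\le Cm/n$ for every $\theta$. Apply (B2) to the vectors $G^{-1/2}\mathbf f(\theta_i)$, first for $i\le n$ and then for $i\le N$. As $n/m$ grows polynomially, w.h.p.
$$A_{\rm pre}'^TA'_{\rm pre}+\frac{\lambda^2}{4C_1}D\succeq\frac G2,\qquad A'^TA'\preceq\frac{C_1}2G.$$
Both claims follow. ∎

The next lemma produces a synthetic control with small weights. It is a ridge leverage argument, as in [8].

**Lemma C.2.** *W.h.p., $X$ has at most $Cm$ singular values above $\lambda/2$. Moreover, there is $\beta^*\in\mathbb R^p$ with $\|\mu-A\beta^*\|+\lambda\|\beta^*\|=O_P(\Delta)$.*

*Proof.* Let $G'=A'^TA'+\lambda^2I$, and let $\omega_j\ge0$ be the diagonal entries of $A'^TA'G'^{-1}$. By (2), $A_i'G'^{-1}A_i'^T\le Cm/n$ for every $i$. Summing over $i$ gives $\sum_j\omega_j\le Cm$ w.h.p.

Each singular value of $A'$ above $\lambda/4$ contributes at least $1/17$ to this trace. The first claim follows from interlacing and Weyl's inequality.

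The $\omega_j$ are exchangeable, and the event $\sum_j\omega_j\le Cm$ is symmetric in the units. Markov's inequality therefore gives $\omega_0=O_P(m/p)=o_P(1)$. Finally,
$$\min_\beta\big\{\|\mu-A\beta\|^2+\lambda^2\|\beta\|^2\big\}=\frac1{(G'^{-1})_{00}}-\lambda^2=\frac{\lambda^2\omega_0}{1-\omega_0}.\qquad∎$$

**Lemma C.3.** *W.h.p., $\max_i\|W_iV\|\le C\lambda\sqrt{m/n}$.*

*Proof.* Write $XV=US$, where $S$ is diagonal with the retained singular values $\tau_l\ge\lambda$. Fix $i$, and put $x=X_i^T$ and $B=X^TX-xx^T$. Let $Q$ project onto the eigenvectors of $B$ with eigenvalue above $\lambda^2/4$.

Given the latent variables, $Q$ is independent of $W_i$. Its rank is at most $Cm$ by Lemma C.2. By (B1), w.h.p. $\|W_iQ\|\le C\sqrt m$ for all $i$ simultaneously.

A retained right singular vector $v_l$ satisfies $(\tau_l^2I-B)v_l=\tau_lU_{il}\,x$. On the range of $I-Q$, the eigenvalues of $\tau_l^2I-B$ are at least $\frac34\tau_l^2$. Hence
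$$|W_i(I-Q)v_l|\le\frac{4\|W_i\|\,\|x\|}{3\tau_l}|U_{il}|\le\frac\lambda3|U_{il}|.$$
Summing squares over $l$ gives $\|W_iV\|\le C\sqrt m+\frac\lambda3\|U_i\|$.

For a unit vector $z$, the vector $w=VS^{-1}z$ has $\|w\|\le1/\lambda$ and $\|Aw\|\le\|Xw\|+\kappa\le2$. So (2) gives $\|A_iVS^{-1}\|\le C\sqrt{m/n}$. Since $U_i=(A_i+W_i)VS^{-1}$,
$$\|U_i\|\le C\sqrt{m/n}+\|W_iV\|/\lambda.$$
Substitute this into the previous bound, rearrange, and use $\lambda\ge\sqrt n$. ∎

### C.2 Completing the Proof

Let $w$ lie in the column span of $V$. By (3),
$$\|Xw\|\le\sqrt{C_1}\|X_{\rm pre}w\|+\big(\tfrac12+\kappa(1+\sqrt{C_1})\big)\lambda\|w\|.$$
Since $\lambda\|w\|\le\|Xw\|$, we obtain
$$\lambda\|w\|\le\|Xw\|\le4\sqrt{C_1}\,\|X_{\rm pre}w\|.\tag{4}$$
In particular the regression has a unique solution $\widehat\beta$ in this span, and $\widehat Y^{\rm PCR}=X\widehat\beta$.

Put $\beta_1=VV^T\beta^*$. The residual
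$$r=\mu-X\beta_1=(\mu-A\beta^*)-W\beta^*+X(I-VV^T)\beta^*$$
has norm $O_P(\Delta)$ by Lemma C.2. Let $\Pi$ project onto the column span of $X_{\rm pre}V$. Then $X_{\rm pre}(\widehat\beta-\beta_1)=\Pi(r_{\rm pre}+\epsilon)$. As $\Pi$ has rank at most $Cm$ and is conditionally independent of $\epsilon$, we have $\|\Pi\epsilon\|=O_P(\sqrt m)=O_P(\Delta)$. Now (4) yields
$$\|X\widehat\beta-\mu\|+\lambda\|\widehat\beta\|=O_P(\Delta).$$
Thus $\mathrm{Err}_2=O_P(m^{-s})$, and also $\|A\widehat\beta-\mu\|=O_P(\Delta)$.

Apply (2) to $w=(-1,\widehat\beta)$, for which $\lambda|w|_*\le\lambda/\sqrt p+\lambda\|\widehat\beta\|=O_P(\Delta)$. Apply Lemma C.3 to $W\widehat\beta$. Together they give
$$\mathrm{Err}_\infty\le\|A\widehat\beta-\mu\|_\infty+\|W\widehat\beta\|_\infty=O_P\big(\Delta\sqrt{m/n}\big)=O_P(m^{1/2-s}).$$
Finally, $\mathrm{Err}_q\le\mathrm{Err}_2^{2/q}\,\mathrm{Err}_\infty^{1-2/q}=O_P(m^{-b})$. ∎

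## Appendix D: Proof of Theorem 3.2

We keep the notation of Appendix C.

**Step 1: the model.** Let $d$ be a power of two in $[c'm,2c'm]$, where $c'$ is a small constant, and take $P,M$ from Lemma 2.1. Choose $3d$ disjoint congruent cubes of volume $\asymp1/d$. Inside cube $y$ place a rescaled copy $\phi_y$ of a fixed smooth bump, with $\int\phi_y^2=1$. Then $|\phi_y|\le C\sqrt d$, and its Hölder constant is at most $Cd^{s+1/2}$.

Draw labels $x_0,\dots,x_p$ independently and uniformly from $\{1,\dots,3d\}$, and set
$$f_j=\gamma\sum_yM_{y,x_j}\phi_y,\qquad\gamma=\frac{2\lambda}3\sqrt{\frac{3d}{Np}}\asymp m^{-s}.$$
Each coefficient is at most $\gamma\sqrt{2/d}\le2m^{-s-1/2}$. A sum of disjointly supported bumps has Hölder constant at most twice the largest individual one. So Property 3.1 holds for small $c'$.

**Step 2: the retained space.** We have $A=\gamma\Phi M\Xi^T$, where $\Phi_{iy}=\phi_y(\theta_i)$ and $\Xi_{jy}=\mathbb 1\{x_j=y\}$. In both matrices the columns have disjoint supports. By Bernstein's inequality, w.h.p. all squared column norms of $\Phi_{\rm pre}$, $\Phi_{\rm post}$ and $\Xi$ are within a factor $1+o(1)$ of $n$, $N-n$ and $p/(3d)$, respectively. Also, each cube contains at most $Cn/m$ periods.

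Rescale the two parts of each column of $\Phi$ to have squared norms $n/N$ and $1-n/N$, and call the result $\Psi$. Let $\Xi_0$ be $\Xi$ with normalized columns. Both have orthonormal columns, and
$$\|\Phi/\sqrt N-\Psi\|=o(1),\qquad\big\|X-\tfrac{2\lambda}3\Psi M\Xi_0^T\big\|\le(\kappa+o(1))\lambda.$$
The nonzero singular values of $\frac{2\lambda}3\Psi M\Xi_0^T$ are $4\lambda/3$ and $2\lambda/3$. For small $\kappa$, PCR therefore keeps exactly $d$ components. By (B3), their left singular space has a basis $U$ within $C\kappa$ of a basis $U^*$ of the range of $\Psi P$.

We have $\widehat Y^{\rm PCR}_{\rm post}=TY$, where $T=U_{\rm post}(U_{\rm pre}^TU_{\rm pre})^{-1}U_{\rm pre}^T$. Since $U_{\rm pre}^{*T}U^*_{\rm pre}=\frac nNI$,
$$\big\|T-\tfrac Nn\Psi_{\rm post}P\Psi_{\rm pre}^T\big\|\le C\kappa.$$
Here and in Step 3, the constants multiplying $\kappa$ do not depend on $C_\star$.

**Step 3: the peak.** Let $z=\Psi_{\rm post}e_{x_0}$. Since $\mu=\gamma\Phi Me_{x_0}$ and $M$ has zero diagonal, $\mu$ vanishes on the support of $z$. Using $(PM)_{x_0x_0}=2/3$,
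$$\langle z,\widehat Y^{\rm PCR}_{\rm post}-\mu_{\rm post}\rangle\ge\gamma\sqrt N\Big(\frac23\cdot\frac{N-n}N-C\kappa-o(1)\Big)+\langle z,T\epsilon\rangle .$$
The last term is $O_P(1)$, while $\gamma\sqrt N\asymp\Delta\to\infty$. For large $C_\star$, the right side is therefore at least $c\sqrt n\,m^{-s}$ w.h.p.

The vector $z$ has norm at most one and at most $Cn/m$ nonzero entries. By Hölder's inequality, the left side is at most $C\sqrt n\,m^{1/q-1/2}\,\mathrm{Err}_q$. Hence $\mathrm{Err}_q\ge cm^{-b}$. ∎

## Appendix E: Proof of Theorem 3.3

As before, $s=\zeta/K$ and $b=s-\frac12+\frac1q=(2s+1)\alpha_q$.

### E.1 The Panel

**Periods.** Let $\theta_1,\dots,\theta_n$ be a regular grid of $\lfloor n^{1/K}\rfloor^K$ points, with any remaining points at the origin. Set $\theta_{n+i}=\theta_i$. Property 3.2 holds.

**Levels.** Let $L$ be the least integer with $2^L\ge(np)^{1/4}$, so that $2^L\asymp\sqrt n$. For $1\le\ell\le L$, define
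$$m_\ell=2^{\ell/(s+1/2)},\qquad w_\ell=\frac{m_\ell^{b/2}}{\sum_km_k^{b/2}},\qquad\Lambda=\sum_\ell\frac{m_\ell^b}{w_\ell}=\Big(\sum_\ell m_\ell^{b/2}\Big)^2.$$
Then $m_L\asymp n^{1/(2s+1)}$. The order of $\Lambda$ is $n^{\alpha_q}$, $\log^2n$ or $1$, according as $b$ is positive, zero or negative. We must prove a lower bound of $c/(\Lambda\sqrt{\log 2J})$.

Let $d_\ell$ be the least element of $\{1,2,4,\dots\}$ that is at least $w_\ell m_\ell$. Then $\sum d_\ell=O(m_L)=o(n)$, and
$$2^\ell/d_\ell\le m_\ell^{s-1/2}/w_\ell\le\Lambda.\tag{5}$$
Take $P_\ell,M_\ell$ from Lemma 2.1 with $d=d_\ell$.

**Bumps.** Level $\ell$ uses $3d_\ell$ dyadic cubes of a common volume $v_\ell\in(2^{-K}c_2/m_\ell,\,c_2/m_\ell]$. Their total volume is at most $3c_2\sum_\ell(1/m_\ell+2w_\ell)$, which is below one for a small constant $c_2$. Placing them in order of decreasing size makes all of them disjoint.

Inside each cube, take a difference of two disjoint smooth bumps, weighted so that its values at $\theta_1,\dots,\theta_n$ have sum zero and sum of squares one. Since $nv_\ell\to\infty$ uniformly in $\ell$, both weights have order $(nv_\ell)^{-1/2}$. The sup norm and Hölder constant of this function are thus at most $Cn^{-1/2}v_\ell^{-s-1/2}$. It is nonzero at no more than $Cnv_\ell$ of the points.

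Let $\Phi_\ell\in\mathbb R^{n\times3d_\ell}$ list the values of the level-$\ell$ functions. All columns of all $\Phi_\ell$ are orthonormal and orthogonal to $\mathbf 1$. We identify a combination of columns with the corresponding function.

**Units.** Let $(\varepsilon_{\ell r})$ consist of $L$ nonconstant rows of a Sylvester–Hadamard matrix of order at most $2L$. A *type* is a pair $(x,r)$, where $x$ is a residue modulo $3\max_\ell d_\ell$ and $r$ is a column index. Its function is
$$\sum_{\ell=1}^L\varepsilon_{\ell r}\gamma_\ell\,\Phi_\ell M_\ell e_{x_\ell},\qquad x_\ell=x\bmod3d_\ell,\qquad\gamma_\ell=c_12^{-\ell}\sqrt{nd_\ell}.$$
Each bump has coefficient at most $c_1\sqrt{2n}\,m_\ell^{-s-1/2}$. For a small constant $c_1\le\frac12$, the function therefore lies in $\mathcal H(\zeta,\mathcal L)$ and is bounded by one.

There are $O(m_L\log n)=o(p)$ types. Give each type the same number of units, as large as possible, and let the remaining units be zero. The number $p'$ of nonzero units is $(1-o(1))p$. List the units in uniformly random order, so that Property 3.1 holds.

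W.h.p. the target is nonzero. We condition on such an order from now on.

**Spectrum.** Let $F\in\mathbb R^{n\times(p+1)}$ be the matrix of mean outcomes, which is the same before and after the intervention. Let $f=Fe_0$ be the target's column. The sign rows are orthogonal and sum to zero, and the residues are equidistributed. Hence $F\mathbf 1=0$ and
$$FF^T=\sum_{\ell=1}^L\sigma_\ell^2\,\Phi_\ell M_\ell^2\Phi_\ell^T,\qquad\sigma_\ell=c_12^{-\ell}\sqrt{np'/3}.$$
Because $2\sigma_{\ell+1}=\sigma_\ell$, the left singular space for $\sigma_\ell$ is
$$E_\ell=\Phi_\ell(\ker P_\ell)\oplus\Phi_{\ell+1}(\operatorname{range}P_{\ell+1}),\qquad0\le\ell\le L.$$
Here and below, terms referring to the nonexistent levels $0$ and $L+1$ are omitted. Note also that $\sigma_L^4\le np/64$.

Let $(x,r)$ be the target's type, and write $\varepsilon_\ell=\varepsilon_{\ell r}$. The projection of $f$ onto $E_\ell$ is
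$$t_\ell=-\varepsilon_\ell\gamma_\ell\Phi_\ell(I-P_\ell)e_{x_\ell}+2\varepsilon_{\ell+1}\gamma_{\ell+1}\Phi_{\ell+1}P_{\ell+1}e_{x_{\ell+1}}.$$
In particular, $\|t_0\|\ge c\sqrt n$ and $\eta:=\|t_L\|\asymp\sqrt{d_L}$.

**Data.** We allow the estimator to see two complete copies $D_1,D_2$ of $F$, each with independent standard Gaussian noise. We use only the following consequence of (1):
$$\widehat Y(RD_1O^T,RD_2O^T)=R\,\widehat Y(D_1,D_2)\tag{6}$$
whenever $R,O$ are orthogonal, $R\mathbf 1=\mathbf 1$, $O\mathbf 1=\mathbf 1$ and $Oe_0=e_0$.

### E.2 A Telescoping Identity

Fix a spectral estimator. Let $e=\widehat Y-f$ and $\mathcal E=\mathrm{Err}_q(\widehat Y)$, so that $\|e\|\le\sqrt n\,\mathcal E$. Define the test vector
$$z=\sum_{\ell=1}^L\frac{3\varepsilon_\ell}{2\gamma_\ell}\Phi_\ell e_{x_\ell}.$$
Each $P_\ell$ has diagonal $1/3$, so the two terms of $t_\ell$ have inner products $-1$ and $+1$ with $z$. Therefore $\langle z,t_0\rangle=1$, $\langle z,t_L\rangle=-1$, and $\langle z,t_\ell\rangle=0$ otherwise.

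Let $E'_\ell$ be the orthogonal complement of $t_\ell$ in $E_\ell$, and let $z_\ell$ be the projection of $z$ onto $E_\ell'$. Since $z\in\bigoplus E_\ell$, we have $z=t_0/\|t_0\|^2-t_L/\eta^2+\sum_\ell z_\ell$. Taking the inner product with $e$ gives
$$1=\langle z,e\rangle-\frac{\langle t_0,e\rangle}{\|t_0\|^2}-\sum_{\ell=0}^L\langle z_\ell,e\rangle+\frac{\langle t_L,\widehat Y\rangle}{\eta^2}.\tag{7}$$

Hölder's inequality on the support of each bump bounds the first term:
$$|\langle z,e\rangle|\le C\sum_\ell\frac{\sqrt n\,v_\ell^{1/2-1/q}}{\gamma_\ell}\,\mathcal E\le C\sum_\ell\frac{m_\ell^b}{\sqrt{w_\ell}}\,\mathcal E\le C\Lambda\mathcal E.$$
The second term is at most $\|e\|/\|t_0\|\le C\Lambda\mathcal E$ in absolute value. The next two lemmas bound the other terms.

### E.3 Helper Lemmas

**Lemma E.1.** *For $u\ge1$, with probability at least $1-2e^{-u}$,*
$$\Big|\sum_\ell\langle z_\ell,e\rangle\Big|\le C\Lambda\sqrt{u/n}\,\|e\|.$$

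*Proof.* Let $R$ act orthogonally on each $E'_\ell$, and as the identity on the complement of their sum. Then $RFF^TR^T=FF^T$, $Rf=f$ and $R\mathbf 1=\mathbf 1$.

Append the rows $e_0^T$ and $\mathbf 1^T$ to each of $F$ and $RF$. Since $RFe_0=Fe_0$ and $F\mathbf 1=0$, the two resulting matrices have the same Gram matrix of rows. So there is an orthogonal $O$ fixing $e_0$ and $\mathbf 1$ with $RFO^T=F$. By (6) and the invariance of Gaussian noise, $Re$ has the same law as $e$.

It therefore suffices to prove the bound for $Re$, where $R$ is drawn independently from Haar measure on each $E_\ell'$. By (B4), given $e$, the sum $\sum_\ell\langle z_\ell,Re\rangle$ is sub-Gaussian with variance proxy at most
$$\|e\|^2\max_{\ell:\,E'_\ell\ne0}\frac{\|z_\ell\|^2}{\dim E'_\ell}.$$
We have $\|z_\ell\|^2\le\frac94(\gamma_\ell^{-2}+\gamma_{\ell+1}^{-2})$, and $\dim E'_\ell\ge\frac12(2d_\ell+d_{\ell+1})$ whenever $E'_\ell\neq0$. So the maximum is at most $C\max_\ell4^\ell/(nd_\ell^2)$. By (5), this is at most $C\Lambda^2/n$. ∎

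**Lemma E.2.** *For $u\ge1$, let $\delta^2=(50+2u)(\eta^2+\sqrt n)/n$. With probability at least $1-2e^{-u}$,*
$$\langle t_L,\widehat Y\rangle/\eta^2\le\delta\,(1+\|e\|/\eta).$$

*Proof.* **Step 1: isolating one direction.** Write $t=t_L/\eta$, $\sigma=\sigma_L$, $v=F^Tt/\sigma$ and $B=F-\sigma tv^T$. Then $v$ is a unit vector, $B^Tt=0$, $Bv=0$ and $\sigma v_0=\eta$.

Let $\mathcal S$ be the span of $\mathbf 1$ and the columns of $B$. Let $\mathcal R_0$ be the span of $\mathbf 1$ and the rows of $B$, and let $\mathcal R=\mathcal R_0+\mathbb Re_0$. Then $t\perp\mathcal S$ and $v\perp\mathcal R_0$. For large $n$, $\dim\mathcal S^\perp\ge n/2$ and $\dim\mathcal R^\perp\ge p/2$.

Split $v=v^\parallel+v^\perp$ along $\mathcal R$ and $\mathcal R^\perp$. The target has a twin $j$, and $e_0-e_j\perp\mathcal R_0$. Thus $\operatorname{dist}(e_0,\mathcal R_0)\ge1/\sqrt2$, which gives
$$\sigma^2\|v^\parallel\|^2=\frac{\sigma^2v_0^2}{\operatorname{dist}(e_0,\mathcal R_0)^2}\le2\eta^2.$$

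Let $h$ be the projection of $\widehat Y$ onto $\mathcal S^\perp$, scaled to unit length, or zero if the projection vanishes. Before scaling, its norm is at most $\eta+\|e\|$. It suffices to show that $\mathbb P(\langle h,t\rangle>\delta)\le2e^{-u}$.

**Step 2: randomizing the direction.** Apply (6) with independent Haar rotations of $\mathcal S^\perp$ and $\mathcal R^\perp$. The probability in question equals $\mathbb P(\langle h,\tau\rangle>\delta)$ in the model with mean matrix
$$B+\sigma\tau\,(v^\parallel+\|v^\perp\|\xi)^T,$$
where $\tau,\xi$ are independent and uniform on the unit spheres of $\mathcal S^\perp$ and $\mathcal R^\perp$.

Let $\mathbb E_0$ refer to data with mean $B$, and let $\mathsf L_{\tau,\xi}$ be the likelihood ratio against this null. With two copies of the data,
$$\mathbb E_0\,\mathsf L_{\tau,\xi}\mathsf L_{\tau',\xi'}=e^{a\langle\tau,\tau'\rangle},\qquad a=2\sigma^2\big(\|v^\parallel\|^2+\|v^\perp\|^2\langle\xi,\xi'\rangle\big).$$

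**Step 3: a second moment bound.** Put $y=\eta^2+\sqrt n$. The kernel $e^{y\langle\cdot,\cdot\rangle}$ is positive semidefinite. For any finite positive measure $\nu$ on the sphere and any $\|h\|\le1$, Markov's inequality and the Cauchy–Schwarz inequality for this kernel give
$$\nu\{\langle h,\tau\rangle>\delta\}\le e^{-y\delta^2}\int e^{y\langle\delta h,\tau\rangle}d\nu\le e^{-y\delta^2/2}\Big(\iint e^{y\langle\tau,\tau'\rangle}d\nu\,d\nu\Big)^{1/2}.$$
For fixed data, take $\nu(\cdot)=\mathbb E_{\tau,\xi}[\mathsf L_{\tau,\xi}\mathbb 1\{\tau\in\cdot\}]$. Then apply $\mathbb E_0$ and Jensen's inequality:
$$\mathbb P(\langle h,\tau\rangle>\delta)\le e^{-y\delta^2/2}\big(\mathbb E\,e^{(y+a)\langle\tau,\tau'\rangle}\big)^{1/2}.$$

By Step 1, $(y+a)^2\le50y^2+8\sigma^4\langle\xi,\xi'\rangle^2$. Using both parts of (B4) and $\sigma^4\le np/64$,
$$\mathbb E\,e^{(y+a)\langle\tau,\tau'\rangle}\le\mathbb E\,e^{(y+a)^2/n}\le e^{50y^2/n}\,\mathbb E\,e^{p\langle\xi,\xi'\rangle^2/8}\le\sqrt2\,e^{50y^2/n}.$$
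The probability is therefore at most $2^{1/4}e^{-uy^2/n}\le2e^{-u}$. ∎

### E.4 Completing the Proof

Take $u=\log(100J)$. With probability at least $0.96$, both lemmas hold for all $J$ estimators. Since $\eta^2=O(m_L)$ and $u=O(\log n)$, we have $\delta=o(1)$. By (5), $\sqrt n/\eta^2\asymp2^L/d_L\le\Lambda$. As $\Lambda\ge c$,
$$\delta\|e\|/\eta\le C\sqrt u\,\big(1+\sqrt n/\eta^2\big)^{1/2}\mathcal E\le C\sqrt u\,\Lambda\mathcal E.$$
For each estimator, (7) now gives $1\le o(1)+C\sqrt u\,\Lambda\mathcal E$. Hence $\mathcal E\ge c/(\Lambda\sqrt u)$. Removing the conditioning on a nonzero target costs $o(1)$ in probability. ∎

## Appendix F: Proof of Proposition 4.1

Let $\zeta'=\zeta\wedge1$. Functions in $\mathcal H(\zeta,\mathcal L)$ that are bounded by one satisfy $|f(\theta)-f(\theta')|\le C\|\theta-\theta'\|^{\zeta'}$. Since $\rho=1$, we have $Z=X$.

**Convex weights.** Fix $\varepsilon>0$. By the Arzelà–Ascoli theorem, these functions can be partitioned into finitely many classes of sup-norm diameter at most $\varepsilon$. Only $O(\sqrt p)$ units lie in classes with at most $\sqrt p+1$ members. By exchangeability, w.h.p. the target's class contains at least $\sqrt p$ donors. The uniform weights $\beta^\circ$ on these donors are feasible, and $\|\mu-A\beta^\circ\|_\infty\le\varepsilon$.

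W.h.p., every feasible $\beta$ has $\|W\beta\|\le\|W\|p^{-1/4}=o(\sqrt n)$. Let $\widehat\beta$ be the minimizer and $g=X_{\rm pre}(\widehat\beta-\beta^\circ)$. Optimality gives
$$\|g\|^2\le2\|\mu_{\rm pre}-X_{\rm pre}\beta^\circ\|\,\|g\|+4\|X_{\rm pre}^T\epsilon\|_\infty.$$
The last term is $O_P(\sqrt{n\log n})$. As $\varepsilon$ was arbitrary, the function $h=f_0-\sum_j\widehat\beta_jf_j$ satisfies $\frac1n\sum_{i\le n}h(\theta_i)^2=o_P(1)$.

By convexity, $h$ has a fixed modulus of continuity. Each cube of any fixed grid w.h.p. contains a positive fraction of the pre-intervention periods. Hence $\sup|h|=o_P(1)$. Finally, $\widehat\beta$ is conditionally independent of $W_{\rm post}$, so $\|W_{\rm post}\widehat\beta\|_\infty=O_P(p^{-1/4}\sqrt{\log n})$.

**Matched periods.** Take $r_n=m^{-\zeta'/(2K)}$, with $m$ as in Appendix C. A unit vector $w$ orthogonal to the columns of $V$ has $\|Aw\|\le2\lambda$. So (2) and Lemma C.3 give, w.h.p.,
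$$\max_i\|X_iVV^T-A_i\|\le C\lambda\sqrt{m/n}=C\sqrt p\,m^{-s}=o(r_n\sqrt p).$$
Partition the domain into cubes of volume $\asymp1/m$. Two periods in the same cube have $\|A_i-A_{i'}\|\le Cr_n^2\sqrt p$, so they are matched. By Chernoff's bound, every cube contains at least $cn/m$ pre-intervention periods. The matches depend only on the donors, so the averaged response noise is $O_P(\sqrt{m\log n/n})$, uniformly in $i$.

It remains to bound the bias. Call two periods *close* if $\|A'_i-A'_{i'}\|\le2r_n\sqrt p$. W.h.p. all matched pairs are close. Take a second partition, into cubes of side $\chi$. For each ordered pair of cubes that contains a close pair of periods, select the lexicographically first such pair.

This selection is invariant under permutations of the units, and it contains at most $\chi^{-2K}$ pairs. By exchangeability,
$$\mathbb E\sum_{\text{selected }(i,i')}(\mu_i-\mu_{i'})^2\le4r_n^2\chi^{-2K}.$$
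Every close pair lies in the same two cubes as a selected pair. Hence the maximum of $|\mu_i-\mu_{i'}|$ over close pairs is $O_P(r_n\chi^{-K}+\chi^{\zeta'})$. Choosing $\chi\asymp r_n^{1/(K+\zeta')}$ makes this polynomially small. ∎
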